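# The Exact Sample Complexity of Token-to-Dictionary Mapping with One or Several Embeddings per Token

Claude

*Autonomous unpublished manuscript*

## Abstract

A pretrained language model can acquire new tokens without forgetting if each one is embedded as a sparse combination of old ones. Pethkar, Xiong, Shang and Li (2026) proved that, with $n$ examples per token, this method has Kullback–Leibler risk $\tilde O(\log(1/c)\sqrt{s/n})$, where $s$ is the sparsity and $c$ is a floor on the nonzero output probabilities. We determine the minimax risk of their problem up to universal constants. The rate is $1/n$ rather than $1/\sqrt n$, and their estimator attains it. Its exact form contains an iterated logarithm that no single embedding can avoid. We also determine the minimax risk when each new token may use $J$ embeddings, for every $J$ up to a quarter of the vocabulary size. A second embedding removes the iterated logarithm. Further embeddings reduce the cost of the floor, first as $1/\log J$ and eventually as $1/J$. The upper bounds hold for every sparsity, and the lower bounds match them when $s$ is at most the square root of the vocabulary size.

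## 1 Introduction

Large language models must keep absorbing names and technical terms that were absent from their pretraining data. Updating all the weights can damage what a model already knows. A safer option is to freeze the network and train only the embeddings of the added tokens.

Pethkar et al. (2026) analyze this option by treating generation as a Markov chain on a vocabulary of size $T$. Each of $m$ new tokens adds one row to the transition matrix, produced by an $s$-sparse combination of existing embeddings. Their main result (Theorem 2 there) bounds the largest Kullback–Leibler (KL) error of a learned row, with probability $1-\delta$, by

$$
\min_{\varepsilon>0}\left\{\varepsilon+O\left(\sqrt{\frac{m\log^2c}{N}\Big(\log\frac m\delta+s\log\frac{T}{cs\varepsilon}\Big)}\right)\right\}.\tag{1}
$$

Here $N$ is the sample size and $c$ is a lower bound on nonzero output probabilities. They prove no lower bound on the risk. Recent work gives optimal KL rates for other models (Mourtada, 2026; Compton et al., 2026), but its estimators generally cannot be produced by one embedding, or by a few. This leads to our question:

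> *How much data does a new token require when it must be stored in a given number of embeddings?*

Our contributions are as follows.

- **The rate for one embedding (§3.1).** Under the assumptions behind (1), the same estimator reaches risk $\varepsilon$ from $\tilde O(s\log(e/c)/\varepsilon)$ examples per token, in place of $\tilde O(s\log^2c/\varepsilon^2)$. The floor leaves the bound entirely once $cN/m$ exceeds a logarithmic threshold.
- **The rate for several embeddings (§3.2).** For each budget $J\ge2$ we construct an estimator that is less sensitive to the floor and still leaves all old transitions unchanged.
- **Matching lower bounds (§3.3).** Both rates are optimal up to universal constants, jointly in the sample size, number of new tokens, sparsity, vocabulary size, floor, Lipschitz scale, confidence and budget.
- **Models without a floor (§3.4).** With light smoothing, $\lceil\sqrt T\rceil$ embeddings per token achieve the same minimax rate as unrestricted estimators.

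Section 2 describes the model and Section 3 states the results. Section 4 compares them with earlier work, and Section 5 lists what remains open. All proofs are in Appendix A.

## 2 Problem Setup and Preliminaries

**Notation.** We write $[k]=\{1,\dots,k\}$, $\log_+x=\max\{\log x,0\}$, and $\Delta(\mathcal V)$ for the set of distributions on $\mathcal V$. For nonnegative vectors, $h^2(p,q)=\sum_i(\sqrt{p_i}-\sqrt{q_i})^2$. This quantity is convex in $q$ and at most $\|p-q\|_1$. For distributions it is also at most $D_{\rm KL}(p\|q)$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only.

### 2.1 Knowledge Expansion in a Markov Model

We use the model of Pethkar et al. (2026). The pretrained model is a Markov chain on a vocabulary $\mathcal V$ of size $T$. A set $\mathcal U$ of $m$ new tokens is added, and each $u\in\mathcal U$ has an unknown next-token distribution $q^{(u)}\in\Delta(\mathcal V)$. The learner estimates these rows and changes no others, so nothing is forgotten. The risk of estimates $\hat q^{(u)}$ is

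$$
\mathcal R=\max_{u\in\mathcal U}D_{\rm KL}\big(q^{(u)}\,\|\,\hat q^{(u)}\big).
$$

### 2.2 Embeddings as Token Representations

The learner knows the embedding matrix $\mathbf E\in\mathbb R^{T\times d}$ and the frozen network $f:\mathbb R^d\to\Delta(\mathcal V)$. For $s\in[T]$ and $B>0$, let

$$
\mathcal A=\{\alpha\in\mathbb R^T:\|\alpha\|_0\le s,\ \|\alpha\|_2\le B\},\qquad \mathcal F=\{f(\mathbf E^\top\alpha):\alpha\in\mathcal A\}.
$$

**Definition 1 (Embedding Budget).** A *$J$-embedding estimator* returns, for each $u$, a convex combination of $f(e_1),\dots,f(e_J)$. The vectors $e_j\in\mathbb R^d$ and the weights may depend on the data and on $u$. The estimator is *sparse* if every $e_j$ lies in $\mathbf E^\top\mathcal A$.

The case $J=1$ is ordinary embedding tuning. For larger $J$, the model draws one of the stored embeddings whenever it reads $u$. Generation still takes one evaluation of $f$ per step.

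## 3 Main Results

**Definition 2 (Training Dataset).** The data are $N$ independent pairs $(u_t,x_t)\in\mathcal U\times\mathcal V$, each consisting of a new token and its successor.

Pethkar et al. start from $N$ sequences that each contain a new token. Their proofs use only the extracted pairs, which number at least $N$ and are treated as independent. We take the pairs as given and keep their assumptions.

**Assumption 1.** Each $u_t$ is uniform on $\mathcal U$, and $x_t\sim q^{(u_t)}$ given $u_t$.

**Assumption 2.** Every coordinate of every output of $f$ lies in $\{0\}\cup[c,1]$, where $c\in(0,1]$.

**Assumption 3.** Every $q^{(u)}$ lies in $\mathcal F$, and $\|f(x)-f(y)\|_1\le L\|x-y\|_2$ for all $x,y$. We fix $R\ge\max\{1,LB\sigma_{\max}(\mathbf E)\}$.

Throughout, $\delta\in(0,1/20]$ and $C_0$ is a sufficiently large universal constant. Put

$$
\begin{gathered}
n=\frac Nm,\qquad \kappa=nc,\qquad \ell=\log\frac m\delta,\qquad \Gamma=\ell\log\Big(e+\frac\ell\kappa\Big),\qquad K=\min\Big\{T,\frac1c\Big\},\\
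H_0=s\log(eRTn),\qquad H=\min\{H_0,K\},\qquad \lambda=\log\Big(e+\frac{\min\{K,n\}}H\Big).
\end{gathered}\tag{2}
$$

Here $H$ is the effective dimension of a row, and $\Gamma$ is the cost of confidence over all $m$ rows. The number $\kappa$ is the expected count of a successor whose probability equals the floor. The minimax risk will be $\Phi_J/n$, where

$$
\Phi_J=\begin{cases}
H\log\big(e+\lambda/\kappa\big)+\Gamma, & J=1,\\[4pt]
H+\min\Big\{\dfrac H{\log J},\dfrac TJ\Big\}\log_+\dfrac1\kappa+\Gamma, & J\ge2.
\end{cases}
$$

### 3.1 One Embedding per Token

Let $\hat p^{(u)}$ be the empirical distribution of the successors of $u$. The estimator of Pethkar et al. is the maximum likelihood estimator (MLE)

$$
\hat q^{(u)}\in\arg\min_{q\in\mathcal F}D_{\rm KL}(\hat p^{(u)}\|q).\tag{3}
$$

**Theorem 1.** *Under Assumptions 1–3, if $n\ge C_0\ell$, then with probability at least $1-\delta$ the estimator (3) satisfies*

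$$
\mathcal R\lesssim\frac{\Phi_1}n=\frac Hn\log\Big(e+\frac\lambda{nc}\Big)+\frac\ell n\log\Big(e+\frac\ell{nc}\Big).
$$

The proof is in Appendix A.2. We always have $\Phi_1\lesssim(H+\ell)\log(e/c)$, so the square root in (1) is removed. Once $nc\ge\lambda+\ell$, the bound becomes $(H+\ell)/n$.

The reason is that the likelihood already penalizes underestimating any successor that appears at least half as often as expected. The floor matters only for undersampled successors, and we bound their contribution separately.

### 3.2 Several Embeddings per Token

**Theorem 2.** *Under Assumptions 1–3, let $n\ge C_0\ell$ and $2\le J\le T$. There is a sparse $J$-embedding estimator that satisfies $\mathcal R\lesssim\Phi_J/n$ with probability at least $1-\delta$.*

The construction is in Appendix A.3. One half of the data yields a small mixture that badly underestimates only a set of small probability. The other half yields an MLE, which corrects the errors on this set except at successors that happen to be undersampled. The estimator averages the two.

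### 3.3 Matching Lower Bounds

**Theorem 3.** *Fix parameters with $R\ge1$, $s\le\sqrt T$, $K\ge C_0$, $n\ge C_0(H+\ell)$ and $1\le J\le T/4$. There is a model $(f,\mathbf E,B)$, obeying Assumption 2 and the Lipschitz condition of Assumption 3, with the following property. For every $J$-embedding estimator, sparse or not, there are rows $q^{(u)}\in\mathcal F$ such that under Assumption 1*

$$
\mathbb P\big(\mathcal R\ge c_0\Phi_J/n\big)>\delta,
$$

*where $c_0>0$ is universal.*

The proof is in Appendix A.4. In this range, Theorems 1–3 show that **the minimax risk with $J$ embeddings per token is of order $\Phi_J/n$**.

As an example, take $n=T=1/c$ and $s\le\sqrt T$, with $R,m,\delta$ fixed.

| Result | Risk |
|---|---|
| Pethkar et al. (2026) | $O\big(\sqrt{s\log^3T/T}\big)$ |
| Classical fast-rate analysis of the MLE (§4) | $O(s\log^2T/T)$ |
| Minimax risk with one embedding | $\Theta(s\log T\log\log T/T)$ |
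| Minimax risk with two embeddings | $\Theta(s\log T/T)$ |

The iterated logarithm is a coupon-collector effect. Among many successors with expected count of order $\lambda$, a few are never seen, and they cannot be told apart from successors at the floor. A single embedding may be forced to guess which are which, while a mixture of two can hedge.

### 3.4 Models without a Probability Floor

Letting $c\to0$ in Theorem 3 shows that no budget $J\le T/4$ gives a uniform guarantee without Assumption 2. Adding a small uniform component restores one.

**Corollary 1.** *Suppose only Assumptions 1 and 3 hold, and put $H=\min\{H_0,T\}$. Let $n\ge C_0\ell$ and $2\le J\le T$. There is a randomized sparse $J$-embedding estimator which, after being mixed with the uniform distribution at weight $\ell/n$, satisfies with probability at least $1-\delta$*

$$
\mathcal R\lesssim\frac1n\Big(H\,\frac{\log T}{\log J}+\ell\log T\Big).
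$$

*If also $J\ge\sqrt T\ge s$, $T\ge C_0$ and $n\ge C_0(H+\ell)$, this rate is minimax optimal among all estimators.*

The proof is in Appendix A.5.

## 4 Related Work

**Vocabulary Expansion.** The model, the risk and the estimator (3) are due to Pethkar et al. (2026). Several vectors per word have long been used to represent word senses (Reisinger and Mooney, 2010). Theorems 2 and 3 show a statistical benefit even when the true row comes from one vector.

**Fast Rates for Maximum Likelihood.** Hellinger bounds for the MLE (Wong and Shen, 1995), combined with the KL–Hellinger comparison of Birgé and Massart (1998), give a bound of order $(H_0+\ell)\log(e/c)/n$ in this model. Our Lemmas 1–3 build on those methods. The exact dependence on $c$ requires the separate treatment of undersampled successors.

**High-Probability KL Estimation.** Mourtada (2026) obtains the optimal rate $(T+\log T\log(1/\delta))/n$ over the full simplex. Compton et al. (2026) obtain the optimal rate $\log M\log(1/\delta)/n$ for $M$ arbitrary candidate densities, and observe that selecting a single candidate gives no distribution-free guarantee. Applied to a net of $\mathcal F$, the estimator of van der Hoeven, Zhivotovskiy and Cesa-Bianchi (2023) gives $(H_0+\ell\log(e/c))/n$, but it mixes over the whole net, whose size can be exponential in $H_0$. These results leave the number of components unrestricted. To our knowledge, neither the exact rate for one component nor the trade-off in $J$ was known. The last step of our lower bound adapts the hidden-symbol argument of Mourtada (2026, Lemma 1).

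**Mixtures and Sparsification.** Theorem 2 uses progressive mixtures (Yang and Barron, 1999; Catoni, 2004), the square-root posterior (Walker and Hjort, 2001), Maurey's sampling argument (Pisier, 1981), and greedy coverage (Nemhauser, Wolsey and Fisher, 1978). Localizing in Hellinger distance on part of the sample is also a step in Compton et al. (2026).

## 5 Discussion

The cost of learning a new token consists of a dimension term, a confidence term, and a term for successors that the sample fails to reveal. For $J\le T/4$, only the last depends on the budget. The upper bounds are proved token by token, conditionally on the counts. They therefore extend to unequal token frequencies, with $n$ replaced by each token's own count.

**Limitations and future directions.** The estimators search over $\mathcal F$, and we do not claim that they run in polynomial time. The lower bound is a worst case over networks, takes $d=T$, and requires $s\le\sqrt T$. Particular architectures or small $d$ may allow better rates. We have not studied misspecified rows or run experiments.

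## References

- R. Agrawal (2022). Finite-sample concentration of the empirical relative entropy around its mean. arXiv:2203.00800.
- L. Birgé and P. Massart (1998). Minimum contrast estimators on sieves: exponential bounds and rates of convergence. *Bernoulli* 4.
- O. Catoni (2004). *Statistical Learning Theory and Stochastic Optimization*. Springer.
- S. Compton, G. Lugosi, J. Mourtada, J. Qian and N. Zhivotovskiy (2026). Ratio covers of convex sets and optimal mixture density estimation. arXiv:2602.16142.
- J. Mourtada (2026). Estimation of discrete distributions in relative entropy, and the deviations of the missing mass. arXiv:2504.21787, January 2026 version.
- G. Nemhauser, L. Wolsey and M. Fisher (1978). An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming* 14.
- K. Pethkar, Z. Xiong, Z. Shang and Y. Li (2026). Memory as a Markov matrix: sample efficient knowledge expansion via token-to-dictionary mapping. arXiv:2605.04308.
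- G. Pisier (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*.
- J. Reisinger and R. Mooney (2010). Multi-prototype vector-space models of word meaning. *NAACL*.
- A. Tsybakov (2009). *Introduction to Nonparametric Estimation*. Springer.
- D. van der Hoeven, N. Zhivotovskiy and N. Cesa-Bianchi (2023). High-probability risk bounds via sequential predictors. arXiv preprint.
- S. Walker and N. Hjort (2001). On Bayesian consistency. *Journal of the Royal Statistical Society B* 63.
- W. H. Wong and X. Shen (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Annals of Statistics* 23.
- Y. Yang and A. Barron (1999). Information-theoretic determination of minimax rates of convergence. *Annals of Statistics* 27.

## A Proofs in Section 3

### A.1 Supporting Lemmas

Each coordinate of $f$ is continuous on $\mathbb R^d$ and avoids $(0,c)$. Hence all outputs of $f$ have the same support $S$, and $|S|\le K$. In A.1–A.3, vectors are indexed by $S$. The set $\mathcal F$ is compact, so the optimizers used below exist.

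We first consider one token. Let $x_1,\dots,x_n$ be independent draws from $p\in\mathcal F$, with empirical distribution $\hat p$. Here the integer $n\ge1$ and the number $\ell\ge1$ are arbitrary, and the other quantities in (2) are computed from them. Define

$$
\mu_i=np_i,\qquad \nu_i=\mu_ie^{-\mu_i/16},\qquad W=\{i:\hat p_i<p_i/2\}.
$$

Let $\phi(x,y)=x\log(x/y)-x+y\ge0$, so that $D_{\rm KL}(p\|q)=\sum_i\phi(p_i,q_i)$. We will use $\max\{1,\log K\}\le H$, $\lambda\lesssim H$, $\ell\le\Gamma$, and

$$
x\log_+\frac x{8y}\le\phi(x,y),\tag{4}
$$

$$
\ell\log\Big(e+\frac x\kappa\Big)\le\Gamma+\ell\log_+\frac x\ell\le\Gamma+x.\tag{5}
$$

**Lemma 1.** *For distributions $p,q$ with $q>0$, and any $a\ge1$,*

$$
D_{\rm KL}(p\|q)\le(2+\log a)h^2(p,q)+\sum_ip_i\log_+\frac{p_i}{aq_i}.
$$

*Proof.* We argue coordinatewise. The case $p_i=0$ is immediate. Otherwise put $t=\sqrt{q_i/p_i}$. We claim that

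$$
\phi(p_i,q_i)/p_i=t^2-1-2\log t\le(2+\log_+t^{-2})(1-t)^2.
$$

For $t\ge1$, the right side minus the left vanishes at $1$ and has derivative $2(t-1)^2/t\ge0$. For $t<1$, the claim reads $-2t(2-t)\log t\le(1-t)(3-t)$. This follows from $-2t\log t\le1-t^2$ and $(1+t)(2-t)\le3-t$.

The claim settles the coordinates with $t^2\ge1/a$. For the others we need $\log a-1+t^2\le(2+\log a)(1-t)^2$. This holds at $t^2=1/a$, and decreasing $t$ lowers the left side and raises the right. ∎

**Lemma 2.** *Let $\eta=1/(nT^2)$ and write $\bar g_i=g_i+\eta$. There is a set $\mathcal G\subset\mathcal F$ with $\log|\mathcal G|\le3H_0$ such that every $q\in\mathcal F$ satisfies $q\le\bar g$ for some $g\in\mathcal G$. Moreover, $\xi_g(i)=\max\{\sqrt{\bar g_i/p_i},1/4\}$ satisfies*

$$
\sum_ip_i\xi_g(i)\le1+\frac1{2n}-\frac14h^2(p,\bar g).\tag{6}
$$

*Proof.* The set $\mathcal A$ is a union of at most $T^s$ balls of dimension $s$. Each has a $(B\eta/R)$-net of size at most $(3R/\eta)^s$. The image of these nets is an $\eta$-net of $\mathcal F$ in $\|\cdot\|_1$, of log-cardinality at most $s\log(3RT^3n)\le3H_0$. For (6), use $\sum_i\bar g_i\le1+1/n$ together with

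$$
\max\{t,1/4\}\le\frac{(1+t)^2}4=\frac{1+t^2}2-\frac{(1-t)^2}4.\qquad∎
$$

**Lemma 3.** *With probability at least $1-e^{-\ell}$, every MLE $\hat q$ over $\mathcal F$ satisfies*

$$
nh^2(p,\hat q)+\sum_{i\notin W}\mu_i\log_+\frac{p_i}{16\hat q_i}\le C_1(H+\ell),
$$

*where $C_1$ is universal.*

*Proof.* Suppose first that $H=H_0$. By (6), Markov's inequality and a union bound, with probability at least $1-e^{-\ell}$ all $g\in\mathcal G$ satisfy

$$
\sum_t\log\xi_g(x_t)+\frac n4h^2(p,\bar g)\le\frac12+3H_0+\ell.
$$

Choose $g$ with $\hat q\le\bar g$. Then

$$
2\log\xi_g(i)\ge\log\frac{\hat q_i}{p_i}+\log_+\frac{p_i}{16\hat q_i}.
$$

The first term on the right has nonnegative sum over the sample, because $\hat q$ maximizes the likelihood. Therefore

$$
\frac n2\sum_i\hat p_i\log_+\frac{p_i}{16\hat q_i}+\frac n4h^2(p,\bar g)\le\frac12+3H_0+\ell.
$$

The claim follows from $\hat p_i\ge p_i/2$ outside $W$, from $h^2(\bar g,\hat q)\le\sum_i(\bar g_i-\hat q_i)\le1/n$, and from the triangle inequality for $h$.

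Now suppose $H=K$. For an alphabet of size $k$, Agrawal (2022, Corollary 1.7 and Remark 1.8) gives

$$
\mathbb P\big(nD_{\rm KL}(\hat p\|p)\ge k-1+y\big)\le\exp\big(-\min\{y^2/(24k),\,y/8\}\big),\qquad y\ge0.
$$

So with probability at least $1-e^{-\ell}$,

$$
nD_{\rm KL}(\hat p\|\hat q)\le nD_{\rm KL}(\hat p\|p)\le9(K+\ell).
$$

The triangle inequality then bounds $nh^2(p,\hat q)$. For $i\notin W$, (4) gives $p_i\log_+\frac{p_i}{16\hat q_i}\le2\phi(\hat p_i,\hat q_i)$, which bounds the sum. ∎

**Lemma 4.** *Fix numbers $0\le\beta_i\le\log(p_i/c)$. With probability at least $1-2e^{-\ell}$,*

$$
\sum_{i\in W}\mu_i\beta_i\lesssim\sum_i\nu_i\beta_i+\Gamma+H.
$$

*Proof.* For $D\subset S$, the Chernoff bound for the total count in $D$ gives

$$
\mathbb P(D\subset W)\le\prod_{i\in D}e^{-\mu_i/8}.\tag{7}
$$

Let $\mu_*=8(\ell+\log K)$ and $S'=\{i:\mu_i\le\mu_*\}$. By (7) and a union bound, $W\subset S'$ with probability at least $1-e^{-\ell}$.

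Put $\theta^{-1}=16\log(e+\mu_*/\kappa)$, so that $\theta\beta_i\le1/16$ on $S'$. Expand the product below over subsets of $S'$, apply (7), and use $e^y-1\le ye^y$:

$$
\begin{aligned}
\mathbb E\exp\Big(\theta\sum_{i\in W\cap S'}\mu_i\beta_i\Big)
&=\mathbb E\prod_{i\in S'}\big(1+(e^{\theta\mu_i\beta_i}-1)\mathbf 1\{i\in W\}\big)\\
&\le\prod_{i\in S'}\big(1+(e^{\theta\mu_i\beta_i}-1)e^{-\mu_i/8}\big)
\le\exp\Big(\theta\sum_i\nu_i\beta_i\Big).
\end{aligned}
$$

Thus the sum over $W\cap S'$ is at most $\sum_i\nu_i\beta_i+\ell/\theta$ with probability at least $1-e^{-\ell}$. By (5), $\ell/\theta\le16(\Gamma+\mu_*)\lesssim\Gamma+H$. ∎

The next two lemmas construct the mixtures used in Theorem 2.

**Lemma 5.** *Let $I\in[T]$ and $\Lambda=\log(2I)$. From the sample one can construct an average $q^{\rm P}$ of $I$ members of $\mathcal F$ with the following property. With probability at least $1-2e^{-\ell}$, there is a set $A\subset S$ such that*

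$$
nh^2(p,q^{\rm P})\lesssim H_0+\ell,\qquad np(A)\lesssim\frac{H_0}\Lambda+\ell,\qquad\sum_{i\notin A}\mu_i\log_+\frac{p_i}{512q^{\rm P}_i}\lesssim H_0+\ell\Lambda.
$$

*Proof.* **Step 1: Construct the mixture.** Define distributions on $\mathcal G$ by

$$
\pi_t(g)\propto\prod_{t'<t}\sqrt{\bar g_{x_{t'}}},\qquad \bar\pi=\frac1n\sum_{t=1}^n\pi_t.
$$

Let $z=\mathbb E_{\bar\pi}\sqrt{\bar g}$ and $V=\mathbb E_{\bar\pi}\|\sqrt{\bar g}-z\|_2^2$. For $g^1,\dots,g^I\in\mathcal G$, write $w=\frac1I\sum_j\sqrt{\bar g^j}$. Choose these members so that

$$
I\|w-z\|_2^2+\frac1I\sum_j\|\sqrt{\bar g^j}-z\|_2^2\le2V.\tag{8}
$$

Such a choice exists because independent draws from $\bar\pi$ give equality in expectation. Set $q^{\rm P}=\frac1I\sum_jg^j$. The construction does not use $p$. By Jensen's inequality, $q^{\rm P}_i\ge w_i^2-\eta$.

**Step 2: Control the averaged posterior.** Let $\tau=\frac18(2I)^{-1/4}$ and $\psi(y)=\log_+\frac1{4(y+\tau)}$ for $y\ge0$. The function $\psi$ is convex, takes values in $[0,2\Lambda]$, and satisfies $\log y+\psi(y)\le\log\max\{y,1/4\}$.

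Put $Z_t(i)=\mathbb E_{\pi_t}\sqrt{\bar g_i/p_i}$. Telescoping, and using that some $\bar g$ dominates $p$, we get

$$
\prod_tZ_t(x_t)=\frac1{|\mathcal G|}\sum_g\prod_t\sqrt{\bar g_{x_t}/p_{x_t}}\ge e^{-3H_0}.
$$

Since $\max\{Z_t(i),1/4\}\le\mathbb E_{\pi_t}\xi_g(i)$, inequality (6) shows that the partial products of

$$
\max\{Z_t(x_t),1/4\}\exp\Big(\frac14\mathbb E_{\pi_t}h^2(p,\bar g)-\frac1{2n}\Big)
$$

form a supermartingale. By Markov's inequality, with probability at least $1-e^{-\ell}$,

$$
\sum_t\psi(Z_t(x_t))+\frac n4\mathbb E_{\bar\pi}h^2(p,\bar g)\le\frac12+3H_0+\ell.\tag{9}
$$

We have $\mathbb E_{\bar\pi}h^2(p,\bar g)=V+\|z-\sqrt p\|_2^2$. So (8), (9), the bound $h^2(g,\bar g)\le1/n$ and convexity give the first assertion.

Next let $Y_t=\psi(Z_t(x_t))/(2\Lambda)\in[0,1]$, and let $\mathbb E_{t-1}$ denote expectation given $x_1,\dots,x_{t-1}$. Since $e^{-y}\le1-y/2$ on $[0,1]$, the variable $\exp\sum_t(\frac12\mathbb E_{t-1}Y_t-Y_t)$ has mean at most one. Hence $\sum_t\mathbb E_{t-1}Y_t\le2\sum_tY_t+2\ell$ with probability at least $1-e^{-\ell}$. Together with (9) and the convexity of $\psi$, this gives

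$$
\sum_i\mu_i\psi(z_i/\sqrt{p_i})\le\sum_t\sum_ip_i\psi(Z_t(i))\lesssim H_0+\ell\Lambda.\tag{10}
$$

**Step 3: Define the exceptional set.** Let $A$ be the union of

$$
A_1=\{i:z_i\le\tau\sqrt{p_i}\},\quad A_2=\{i\notin A_1:w_i<z_i/2\},\quad A_3=\{i:p_i<8\eta/\tau^2\}.
$$

- On $A_1$ we have $\psi(z_i/\sqrt{p_i})\ge\Lambda/4$, so (10) gives $np(A_1)\lesssim H_0/\Lambda+\ell$.
- On $A_2$ we have $p_i\le4(z_i-w_i)^2/\tau^2$, so (8) and (9) give $np(A_2)\lesssim nV/\sqrt I\lesssim(H_0+\ell)/\Lambda$.
- Finally, $np(A_3)\le8nT\eta/\tau^2\lesssim\sqrt I/T\le1$.

This proves the second assertion.

For $i\notin A$ we have $w_i^2\ge z_i^2/4\ge\tau^2p_i/4\ge2\eta$, and hence $q^{\rm P}_i\ge z_i^2/8$. Since $z_i/\sqrt{p_i}>\tau$,

$$
\log_+\frac{p_i}{512q^{\rm P}_i}\le2\log_+\frac{\sqrt{p_i}}{8z_i}\le2\psi(z_i/\sqrt{p_i}).
$$

The third assertion now follows from (10). ∎

**Lemma 6.** *For every nonempty compact $\mathcal F'\subset\mathcal F$ and integer $I\ge1$, there is a mixture $q^{\rm G}$ of $I$ members of $\mathcal F'$ such that, for all $p\in\mathcal F'$ and $A\subset S$,*

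$$
\sum_{i\in A}\nu_i\log_+\frac{p_i}{q^{\rm G}_i}\lesssim\min\{K,\ np(A)\log(2I)\}+\frac KI\log_+\frac1\kappa.
$$

*Proof.* Write $\check q_i=\min\{nq_i,1\}$ and start from $y^0=0$. At step $j$, choose $q^j\in\mathcal F'$ to maximize $\sum_i(\check q_i-y^{j-1}_i)_+$. Call the maximum $\gamma_j$, and set $y^j=\max\{y^{j-1},\check q^j\}$ coordinatewise. The gains $\gamma_j$ are nonincreasing and sum to at most $K$, so $\gamma_j\le K/j$. Let $q^{\rm G}$ mix $q^1,\dots,q^I$ with weights proportional to $j^{-2}$. The $j$th weight is then at least $1/(2j^2)$.

Fix $p\in\mathcal F'$. Let $j(i)$ be the first $j\le I$ with $\check q^j_i\ge\check p_i/2$, or $\infty$ if there is none. For $0\le j\le I$,

$$
\sum_{i:\,j(i)>j}\check p_i\le2\gamma_{j+1}\le\frac{2K}{j+1}.\tag{11}
$$

If $j(i)<\infty$, then $nq^{\rm G}_i\ge\check p_i/(4j(i)^2)$. In all cases $q^{\rm G}_i\ge c$. Therefore

$$
\log_+\frac{p_i}{q^{\rm G}_i}\le\log_+\mu_i+\begin{cases}2\log(2j(i)),&j(i)<\infty,\\ \log_+(1/\kappa),&j(i)=\infty.\end{cases}
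$$

Using $\nu_i(1+\log_+\mu_i)\lesssim\check p_i$ and (11) with $j=I$, the sum in the lemma is at most a constant times

$$
\sum_{i\in A}\check p_i+\sum_{i\in A:\,j(i)<\infty}\check p_i\log j(i)+\frac KI\log_+\frac1\kappa.
$$

The first two terms total at most $np(A)(1+\log I)$. They also total at most $K+\sum_{j\ge1}\frac{2K}{j(j+1)}=3K$, by (11) and $\log j(i)\le\sum_{j<j(i)}1/j$. ∎

### A.2 Proof of Theorem 1

**Step 1: Split the loss of one token.** Put $\mu_0=32\lambda$, $a=16+\mu_0/\kappa$ and $\beta_i=\log_+(p_i/(ac))$. Since $\hat q_i\ge c$, Lemma 1 gives

$$
nD_{\rm KL}(p\|\hat q)\le(2+\log a)\,nh^2(p,\hat q)+\sum_{i\notin W}\mu_i\log_+\frac{p_i}{16\hat q_i}+\sum_{i\in W}\mu_i\beta_i.
$$

By Lemma 3, the first two terms are $\lesssim(H+\ell)\log(e+\lambda/\kappa)$. By (5) and $\lambda\lesssim H$, this is $\lesssim\Phi_1$.

**Step 2: Bound the undersampled successors.** We have $\beta_i\le\log_+(\mu_i/\mu_0)$, and at most $\min\{K,n\}$ indices have $\mu_i>\mu_0$. Hence

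$$
\sum_i\nu_i\beta_i\le\sum_{i:\,\mu_i>\mu_0}\mu_i^2e^{-\mu_i/16}\lesssim\min\{K,n\}e^{-\mu_0/32}\le H.
$$

With Lemma 4, we obtain $nD_{\rm KL}(p\|\hat q)\lesssim\Phi_1$ with probability at least $1-3e^{-\ell}$.

**Step 3: Pass to all new tokens.** Return to $n=N/m$ and $\ell=\log(m/\delta)$. By Chernoff's bounds, all token counts $n_u$ lie in $[n/2,2n]$, except with probability $2me^{-n/8}\le\delta/2$. Given $u_1,\dots,u_N$, the successors of $u$ are $n_u$ independent draws from $q^{(u)}$.

Apply the one-token bound with sample size $n_u$ and confidence parameter $\ell'=\log(20m/\delta)\le2\ell$. These substitutions change $\Phi_1/n$ by at most a constant factor. A union bound over $u$ finishes the proof. ∎

### A.3 Proof of Theorem 2

We first treat one token with two independent samples of size $n$. We may assume $J\le J_0:=\lceil e+1/\kappa\rceil$. Indeed, an estimator may use fewer embeddings than its budget, and $\Phi_{J_0}\lesssim H+\Gamma$. Thus $\ell\log J\lesssim\Gamma$. Put $I=\max\{1,\lfloor(J-1)/2\rfloor\}\asymp J$.

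**Step 1: Build a mixture from the first sample.** Let $\hat q'$ be an MLE on this sample, and set

$$
\mathcal F'=\{q\in\mathcal F:nh^2(q,\hat q')\le C_1(H+\ell)\}.
$$

Construct $q^{\rm P}$ by Lemma 5, and $q^{\rm G}$ from $\mathcal F'$ by Lemma 6. Define

$$
\tilde q=\begin{cases}q^{\rm G},&H=K,\\ q^{\rm P},&H<K,\ J=2,\\ (q^{\rm P}+q^{\rm G})/2,&H<K,\ J\ge3.\end{cases}
$$

This mixture has at most $J-1$ components. With probability at least $1-3e^{-\ell}$, we have $p\in\mathcal F'$ and the conclusion of Lemma 5 holds. We work on this event. By convexity and the triangle inequality, $nh^2(p,\tilde q)\lesssim H+\ell$.

**Step 2: Bound its weighted underestimation.** Put $\beta_i=\log_+(p_i/(1024\tilde q_i))$, which is at most $\log(p_i/c)$. We claim that

$$
\sum_i\nu_i\beta_i\lesssim\Phi_J.\tag{12}
$$

If $H=K$, this follows from Lemma 6 with $A=S$, because $K/J\le\min\{H/\log J,T/J\}$.

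Otherwise $H=H_0$, and we take $A$ from Lemma 5. The sum outside $A$ is $\lesssim H+\ell\log J\lesssim H+\Gamma$. On $A$, we have

$$
\nu_i\beta_i\le\nu_i\Big(\log_+\mu_i+\log_+\frac1\kappa\Big)\lesssim\mu_i\Big(1+\log_+\frac1\kappa\Big).
$$

The bound on $p(A)$ therefore gives

$$
\sum_{i\in A}\nu_i\beta_i\lesssim H+\Gamma+\frac H{\log J}\log_+\frac1\kappa.
$$

For $J=2$ this proves (12), since $H\le T$. For $J\ge3$, Lemma 6 also gives

$$
\sum_{i\in A}\nu_i\beta_i\lesssim np(A)\log(2I)+\frac KI\log_+\frac1\kappa\lesssim H+\Gamma+\frac TJ\log_+\frac1\kappa.
$$

The smaller of the last two bounds yields (12).

**Step 3: Correct it with the second sample.** Let $\hat q$ be an MLE on the second sample, and define $W$ from that sample. Output $q^\circ=(\hat q+\tilde q)/2$. Lemma 1 with $a=2048$ gives

$$
nD_{\rm KL}(p\|q^\circ)\le10nh^2(p,q^\circ)+\sum_{i\notin W}\mu_i\log_+\frac{p_i}{16\hat q_i}+\sum_{i\in W}\mu_i\beta_i.
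$$

The first two terms are $\lesssim H+\ell$, by Step 1, convexity and Lemma 3. Given the first sample, the $\beta_i$ are fixed, so Lemma 4 and (12) bound the last term by a constant times $\Phi_J$. The total failure probability is at most $6e^{-\ell}$.

**Step 4: Pass to all new tokens.** Split the successors of $u$ into two samples of size $\lfloor n_u/2\rfloor$, and repeat Step 3 of A.2. Changing the sample size by a constant factor changes $\log_+(1/\kappa)$ by an additive constant. The term $H$ in $\Phi_J$ absorbs this change. ∎

### A.4 Proof of Theorem 3

It suffices to find a hard model for each summand of $\Phi_J$ and keep the one for the largest summand. We place priors on the rows, so we may assume that the estimator is deterministic. Since $C_0$ is large, $H\ge\log K\ge8$. Put $\ell_0=\log(m/(10\delta))\in[\ell/5,\ell]$. We will use the elementary implication

$$
0\le X\le r,\quad\mathbb EX\ge r/4\quad\Longrightarrow\quad\mathbb P(X\ge r/8)\ge1/7>\delta.\tag{13}
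$$

**Step 1: Realize finite families by a network.** Let $q^0,\dots,q^M$ be distributions with a common support, with nonzero entries at least $c$, and with $\|q^j-q^0\|_1\le\rho$. Suppose that either

- (i) $\rho=\sqrt{H/n}$ and $\log M\le H/8$, or
- (ii) $\rho=1/2$ and $M\le T$.

Take $d=T$, $\mathbf E$ the identity, and $B=1$. We first find $\alpha^1,\dots,\alpha^M\in\mathcal A$ at pairwise distances at least $2\rho/R$. In case (ii), standard basis vectors suffice.

In case (i), let $a=\lfloor R/(3\rho)\rfloor$ and form $s$ disjoint groups of $\lfloor T/s\rfloor$ coordinates. Consider vectors with one nonzero entry per group, taking a value in $\{1,\dots,a\}/(a\sqrt s)$. These lie in $\mathcal A$, and they are words of length $s$ over $Q=a\lfloor T/s\rfloor$ letters.

At most $2^sQ^{s/2}$ words differ from a given word in fewer than $s/2$ groups. Greedy selection therefore gives at least $(Q/4)^{s/2}$ words that differ pairwise in at least $s/2$ groups. Their distances are at least $1/(\sqrt2a)\ge2\rho/R$. Since $s\le\sqrt T$, $H\le T$ and $n\ge C_0H$,

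$$
\frac Q4\ge\frac{R\sqrt T}{48}\sqrt{\frac nH}\ge\frac{C_0^{1/4}}{48}R(Tn)^{1/4}\ge(eRTn)^{1/4}.
$$

So there are at least $e^{H_0/8}\ge M$ such words.

In either case, define

$$
f(x)=q^0+\sum_{j=1}^M\Big(1-\frac R\rho\|x-\alpha^j\|_2\Big)_+(q^j-q^0).
$$

The summands are nonzero on disjoint open balls. Hence $f$ is $R$-Lipschitz and $f(\alpha^j)=q^j$. Moreover, *every value of $f$ lies on a segment from $q^0$ to some $q^j$*. In particular, Assumption 2 holds.

**Step 2: The terms $H/n$ and $\ell/n$.** This step applies to arbitrary estimators. On $r$ pairs of symbols, define

$$
q^\omega_{(j,\pm)}=\frac{1\pm\omega_j\epsilon}{2r},\qquad\omega\in\{-1,1\}^r,\quad\epsilon\le\frac12.
$$

These distributions lie at distance $\epsilon$ in $\|\cdot\|_1$ from the uniform one, which serves as $q^0$. Flipping one sign gives KL divergence $\frac\epsilon r\log\frac{1+\epsilon}{1-\epsilon}\le4\epsilon^2/r$. An estimated row determines estimated signs by comparing the two entries of each pair. Each wrong sign contributes at least $\epsilon/r$ to the error in $\|\cdot\|_1$.

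First take $r=\lfloor H/8\rfloor$ and $\epsilon^2=r/(8n)$. All entries are at least $1/(4r)\ge c$, and (i) applies. Give one token a uniform $\omega$ and fix the other rows. Flipping one sign changes the law of the data by at most $1/2$ in KL divergence, hence by at most $1/2$ in total variation. So each sign is wrong with probability at least $1/4$. By (13) and Pinsker's inequality, $\mathcal R\ge\epsilon^2/128\gtrsim H/n$ with probability greater than $\delta$.

Next take $r=1$ and $\epsilon^2=\ell_0/(8n)$, so that (ii) applies. Give all tokens independent uniform signs, and condition on $u_1,\dots,u_N$. At least $m/2$ tokens have $n_u\le2n$. A test between two equally likely laws with KL divergence $D$ errs with probability at least $e^{-D}/4$ (Tsybakov, 2009, Chapter 2). Each of these tokens therefore has Bayes error at least $e^{-\ell_0}/4=5\delta/(2m)$.

The posterior factorizes over tokens, so all signs are correct with probability at most $e^{-5\delta/4}<1-\delta$. One wrong sign gives $\mathcal R\ge\epsilon^2/2\gtrsim\ell/n$.

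**Step 3: Families that use the floor.** The remaining constructions share one form. Fix $k\le T/2$, a number $\mu\ge e^4\kappa$, and a family of subsets $D\subset[k]$ of equal size. Let $q^D$ equal $\mu/n$ on $D$ and $c$ on $[k]\setminus D$, with the remaining mass on one further symbol. In each application that mass is at least $1/2$. We use Step 1 with $q^0=q^\emptyset$, noting that $\|q^D-q^\emptyset\|_1\le2|D|\mu/n$.

By the segment property, the output of a $J$-embedding estimator equals $c$ on $[k]$ outside the union of $J$ sets of the family. Call a symbol of the true set $D$ *missed* if the output equals $c$ there. Each missed symbol contributes to the KL divergence

$$
\frac1n\phi(\mu,\kappa)\ge\frac\mu{2n}\log\frac\mu\kappa.\tag{14}
$$

We also give the learner extra information. Independently *mark* each observation that falls in $D$ with probability $1-\kappa/\mu$, and reveal the marks. An unmarked observation of $i\in[k]$ then has probability $c$, whatever $D$ is. Under a uniform prior, the posterior is therefore uniform on the sets of the family that contain all marked symbols.

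In Steps 4 and 5, one token has a uniformly random set and the other rows are fixed. For that token, each training pair marks a given symbol with probability at most $\mu/N$.

**Step 4: The floor term for $J=1$.** Let

$$
b=\Big\lceil\sqrt{\min\{K,n\}/H}\Big\rceil+2,\qquad\mu=\tfrac12\log(b-1)\asymp\lambda,\qquad r=\max\Big\{1,\Big\lfloor\frac H{8\log b}\Big\rfloor\Big\}.
$$

If $\mu<e^4\kappa$, then $H\log(e+\lambda/\kappa)\lesssim H$ and Step 2 suffices. Otherwise take $r$ blocks of $b$ symbols, and let $D$ omit exactly one symbol from each block.

We check the conditions of Steps 1 and 3, using $3\le b\le4\sqrt{\min\{K,n\}/H}$. The family has $b^r$ members and radius at most $rb\log b/n$. The mass on $[k]$ is at most half of this bound.

- If $r=1$, then $k=b\le T/2$ and $b\log b/n\le1/2$, so (ii) applies.
- If $r\ge2$, then $r\log b\le H/8$. Thus $k\le\frac12\sqrt{HK}\le T/2$ and the radius is at most $\frac12\sqrt{H/n}$, so (i) applies.

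In a given block, let $X$ count the symbols of $D$ that are never marked. Then

$$
\mathbb EX\ge(b-1)(1-\mu/N)^N\ge(b-1)e^{-2\mu}=1.
$$

The indicators in $X$ are pairwise negatively correlated, since $(1-2\theta)^N\le(1-\theta)^{2N}$ for $\theta\in[0,1/2]$. So $\mathbb EX^2\le\mathbb EX+(\mathbb EX)^2$, and $\mathbb P(X\ge1)\ge(\mathbb EX)^2/\mathbb EX^2\ge1/2$.

When $X\ge1$, the omitted symbol has a posterior that is uniform on at least two candidates. The output equals $c$ at some symbol of the block, and that symbol belongs to $D$ with posterior probability at least $1/2$. Each block therefore contains a missed symbol with probability at least $1/4$. By (13) and (14), with probability greater than $\delta$,

$$
n\mathcal R\gtrsim r\mu\log\frac\mu\kappa\gtrsim H\log\Big(e+\frac\lambda\kappa\Big).
$$

**Step 5: The floor term for $J\ge2$.** If $\kappa>1/J$ or $\kappa>e^{-4}/2$, this term is $\lesssim H$ and Step 2 suffices. Otherwise let

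$$
\mu=\frac12,\qquad b=2J,\qquad r=\max\Big\{1,\Big\lfloor\min\Big\{\frac H{8\log b},\frac T{2b}\Big\}\Big\rfloor\Big\}.
$$

Take $r$ blocks of $b$ symbols, and let $D$ contain exactly one symbol from each block. Then $k=rb\le T/2$ and $r\le H/8$. The mass on $[k]$ is at most $r(b\kappa+\mu)/n\le3r/n\le1/2$, and the radius is at most $r/n$. So (ii) applies if $r=1$, and (i) applies otherwise.

A block receives no mark with probability at least $1-\mu=1/2$. In that case its member of $D$ is uniform under the posterior. The output equals $c$ on at least half of the block, so each block contains a missed symbol with probability at least $1/4$. By (13) and (14), with probability greater than $\delta$,

$$
n\mathcal R\gtrsim r\log\frac1\kappa\gtrsim\min\Big\{\frac H{\log J},\frac TJ\Big\}\log_+\frac1\kappa.
$$

**Step 6: The term $\Gamma/n$.** Put $\mu=\ell_0/4$ and $\zeta=\mu/\kappa$. If $\zeta<e^4$, then $\Gamma\lesssim\ell$ and Step 2 suffices. Otherwise let $k=2\min\{J,\lceil\zeta\rceil\}\le T/2$, and take the family of singletons in $[k]$. The mass on $[k]$ is at most $5\mu/n\le1/2$, and (ii) applies.

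We claim that every output $y$ has loss at least $\frac\mu{4n}\log\zeta$ against at least half of the singletons. If $k=2J$, this follows from (14). If $k=2\lceil\zeta\rceil$, the claim holds for *every* distribution $y$, by the following two cases.

- Suppose $ny_i\le\sqrt{\mu\kappa}$ for at least half of the $i\in[k]$. Against each such singleton, $n$ times the loss is at least
$$\phi(\mu,\sqrt{\mu\kappa})\ge\mu\big(\tfrac12\log\zeta-1\big)\ge\tfrac\mu4\log\zeta.$$
- Otherwise, whatever the true singleton, at least $\zeta$ other symbols of $[k]$ have $ny_i>\sqrt{\mu\kappa}$. Then $n$ times the loss is at least
$$\zeta\,\phi(\kappa,\sqrt{\mu\kappa})=\mu\big(\sqrt\zeta-1-\tfrac12\log\zeta\big)\ge\tfrac\mu2\log\zeta.$$

Give all tokens independent uniform singletons, and condition on $u_1,\dots,u_N$. At least $m/2$ tokens have $n_u\le2n$. Independently, each of them receives no mark with probability at least $(1-\mu/n)^{2n}\ge e^{-4\mu}=10\delta/m$.

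Hence some token receives no mark with probability at least $1-e^{-5\delta}$. The first such token has a uniform posterior. By the claim, $n\mathcal R\ge\frac\mu4\log\zeta\gtrsim\Gamma$ with probability at least $(1-e^{-5\delta})/2>\delta$. ∎

### A.5 Proof of Corollary 1

Let $\epsilon=\ell/n\le1/2$. Independently replace each successor by a uniform symbol with probability $\epsilon$. The modified data follow the network $f'=(1-\epsilon)f+\epsilon/T$. It satisfies Assumption 3 with the same $R$, and Assumption 2 with $c=\epsilon/T$. For this network, $K=T$, $\kappa=\ell/T$ and $\Gamma=\ell\log(e+T)$. Theorem 2 therefore gives the stated bound for the modified rows, using an estimator of the stated form.

Let $p$ be an original row, $p'$ its modification, and $q$ the estimate. Then $p\le2p'$ and $h^2(p,p')\le2\epsilon$. Lemma 1 with $a=16$, followed by (4), gives

$$
D_{\rm KL}(p\|q)\le10h^2(p,p')+10h^2(p',q)+2\sum_ip'_i\log_+\frac{p'_i}{8q_i}\le20\epsilon+12D_{\rm KL}(p'\|q).
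$$

This proves the upper bound.

For optimality, Step 2 of A.4 with $c=1/T$ gives the lower bound $H/n$ for all estimators. In Step 6, choose $c$ so that $\zeta=\lfloor T/4\rfloor$, and take $k=2\zeta$. The case of that step covering every distribution $y$ then gives the lower bound $\ell\log T/n$ for all estimators. ∎
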